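# A Newton method for the KKT system of analytic semi-infinite programs: R-quadratic convergence without nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Newton method for nonconvex semi-infinite programming (SIP) problems whose index set is a cube. We assume that the problem is feasible, that finitely many of its constraints bound the variables, and that the data are real analytic or quasianalytic. After a finite initial phase, the points, multipliers and indices converge R-quadratically to a solution of the Fritz John system. The limit is a KKT point if the Mangasarian–Fromovitz condition holds there. No reduction assumption, strict complementarity, second order condition or growth condition is needed, and neither solutions nor active indices have to be isolated. Each iteration solves a fixed number of linear systems. This number and the length of the initial phase depend on the problem. We also show that quasianalyticity is the exact threshold: in every other Denjoy–Carleman class, no deterministic method converges superlinearly on all such problems.

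*Keywords:* Semi-infinite programming; KKT system; Newton method; Degeneracy; Quasianalytic functions

## 1. Introduction

This paper concerns the semi-infinite programming (SIP) problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\ \ t\in T, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^{n+m}\to\mathbb R$ are $C^\infty$ functions and $T=[0,1]^m$. No convexity is assumed. We write $\mathcal F$ for the feasible set and $T(x)=\{t\in T:g(x,t)=0\}$ for the active set. Other index sets are discussed in section 4. Throughout, $\|\cdot\|$ is the maximum norm.

Problem (1) is commonly solved in two phases [7]. An exchange or discretization method [2] finds a rough solution, and a Newton-type method refines it. The first phase needs few assumptions but is slow. Its rate is in general only linear on regular problems [5,17], and can be much worse otherwise. For example, the problem

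$$\min\ x_2\quad\text{s.t.}\quad x_1^4-(x_1-2t+1)^2\le x_2,\ \ t\in[0,1],$$

has value $0$, while every discretization with $k$ indices has value at most $-\frac14(k+1)^{-4}$. To see this, put $\ell^2=\frac12(k+1)^{-2}$ and choose $x_1\in[-\ell,\ell]$ at distance at least $\ell/(k+1)$ from the $k$ numbers $2t-1$.

The second phase works on the optimality conditions. A *tuple* is a vector $w=(x;u_0,\dots,u_p;t_1,\dots,t_p)$ with $0\le p\le n+1$, $u_i\ge0$, $\sum_{i=0}^pu_i=1$ and $t_i\in T$. Every local minimizer of (1) is part of a tuple satisfying the Fritz John system

$$\begin{aligned}
&u_0\nabla f(x)+\sum_{i=1}^pu_i\nabla_xg(x,t_i)=0,\\
&u_i\,g(x,t_i)=0,\quad i=1,\dots,p,\\
&g(x,t)\le0,\quad\forall t\in T.
\end{aligned} \tag{2}$$

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x$ if some $\xi$ satisfies $\xi^T\nabla_xg(x,t)\le-1$ for all $t\in T(x)$. It forces $u_0>0$, and division by $u_0$ then turns (2) into the KKT system.

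Semismooth and smoothing Newton methods for this system were given in [11,14]. Their limit points can be infeasible. Wu, Li, Qi and Zhou [21] restored feasibility by solving finite KKT systems inside an exchange loop. They estimated the error in terms of the constraint violation, but not in terms of the iteration count.

The established superlinear results for Newton methods in SIP need a regular solution. Typically the active indices must be finitely many nondegenerate maximizers of $g(x,\cdot)$, which is the *reduction assumption*, and the reduced problem must be nondegenerate as well. Stein and Tezel [19] relax strict complementarity but keep second order conditions. Seidel and Küfer [17] obtain quadratic convergence under the reduction assumption and strong stability. For max-type functions, Gebken and Ulbrich [6] allow higher order growth at a unique minimizer, using models of correspondingly high order.

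In this paper, we show that analytic data make all of these regularity assumptions unnecessary. There are two main results.

* If the problem is feasible, satisfies a boundedness condition and has analytic or quasianalytic data, our method converges R-quadratically to a solution of (2). It uses only first and second derivatives and reaches accuracy $\epsilon$ with $O(\log\log(1/\epsilon))$ linear systems. The constants depend on the problem (Theorem 4.1).
* Among Denjoy–Carleman classes, a deterministic method that is superlinear on all such problems exists if and only if the class is quasianalytic (Corollary 5.1).

The method follows nondegenerate solutions of a perturbed problem as the perturbation vanishes. Along such a path, the region of convergence of Newton's method shrinks only like a power of the path parameter. Extrapolation of high enough order therefore stays inside this region even if the parameter is squared at every step.

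Several ingredients are known. Generic regularity in SIP goes back to Jongen and Zwier [9], and extrapolation along trajectories to Fiacco and McCormick [4]. Fractional power series are used to compute singular endpoints of homotopy paths in [13]. They are used to accelerate interior point methods in [20] for complementarity problems and in [12] for semidefinite programs. Deflation [10] restores quadratic convergence at isolated singular roots. For polynomial data, a $\log\log(1/\epsilon)$ bound follows from Renegar's work on real algebraic formulae [15], which does not cover transcendental data. To our knowledge, no earlier method was shown to converge superlinearly on the whole class of problems treated here.

Section 2 states the algorithm and proves global convergence. Section 3 describes the solutions of the perturbed problem. Section 4 establishes the rate, and section 5 shows that quasianalyticity is necessary. Section 6 concludes.

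## 2. The algorithm and its global convergence

We work in exact real arithmetic and assume the following throughout sections 2–4.

**CONDITION A1** The set $\mathcal F$ is nonempty, and a finite set $T_0\subset T$ is given for which $X=\{x:g(x,t)\le1,\ t\in T_0\}$ is bounded.

For a parameter $\omega=(b,c)$, define

$$f_\omega(x)=f(x)+b^Tx,\qquad g_\omega(x,t)=g(x,t)-\sum_{|\alpha|\le2n+1}c_\alpha t^\alpha .$$

Let $\Omega$ be the set of parameters with positive entries whose sum is less than $1$. For $\omega\in\Omega$, the feasible set of the perturbed problem contains $\mathcal F$ and is contained in $X$. The residual of a tuple is

$$R_\omega(w)=\Big\|u_0\nabla f_\omega(x)+\sum_{i=1}^pu_i\nabla_xg(x,t_i)\Big\|+\sum_{i=1}^pu_i|g_\omega(x,t_i)|+\max_{t\in T}\,[g_\omega(x,t)]_+ .$$

It is locally Lipschitz in $(\omega,w)$, and (2) is equivalent to $R_0(w)=0$.

Starting points come from an inexact version of the exchange method in [21, Algorithm 5.1].

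**ALGORITHM 2.1**

*Initial.* Take $\omega\in\frac14\Omega$ and $\delta\in(0,\frac14]$. Set $S:=T_0$.

*Step 1.* Find $x$ and nonnegative weights $u_0$ and $u_t$, $t\in S$, with sum $1$, such that

$$\begin{aligned}
&\Big\|u_0\nabla f_\omega(x)+\sum_{t\in S}u_t\nabla_xg(x,t)\Big\|\le\delta,\\
&g_\omega(x,t)\le\delta\ \text{ for } t\in S,\qquad g_\omega(x,t)\ge-\delta\ \text{ if } u_t>0 .
\end{aligned} \tag{3}$$

*Step 2.* If some $t\in T$ has $g_\omega(x,t)>2\delta$, add it to $S$ and go to Step 1.

*Step 3.* By Carathéodory's theorem, rewrite the convex combination in (3) using at most $n+1$ of its terms of positive weight. Pad with zero weights and return a tuple $w$ with $p=n+1$.

**LEMMA 2.1** *Algorithm 2.1 is well defined and finite. Its output satisfies $x\in X$ and $R_\omega(w)\le4\delta$.*

*Proof* The set $\{x:g_\omega(x,t)\le0,\ t\in S\}$ is nonempty and compact. A minimizer of $f_\omega$ on it, with its Fritz John multipliers, satisfies (3) with $\delta=0$. So Step 1 has a solution, and every solution has $x\in X$.

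Let $L>0$ be a Lipschitz constant of $g_\omega$ on $X\times T$. An index added in Step 2 is at distance at least $\delta/L$ from $S$. Since $T$ is compact, only finitely many indices are added. The three terms of $R_\omega(w)$ are at most $\delta$, $\delta$ and $2\delta$. ■

Any solution of (3) is acceptable, for instance one obtained from the semismooth Newton method of [21]. If a local solver fails, enumerating rational points finds a solution after finitely many evaluations, because $\delta>0$.

A *pattern* $P$ is a list of $p\le n+1$ faces of $T$, where $T$ itself and its vertices count as faces. We describe a point $t_i$ in the affine hull of the $i$th face by its free coordinates $y_i$. With $z=(x,u_0,\dots,u_p,y_1,\dots,y_p)$, define

$$H_P(z,\omega)=\begin{pmatrix}
u_0\nabla f_\omega(x)+\sum_{i=1}^pu_i\nabla_xg(x,t_i)\\
\sum_{i=0}^pu_i-1\\
\big(g_\omega(x,t_i)\big)_{i=1}^p\\
\big(\nabla_{y_i}g_\omega(x,t_i)\big)_{i=1}^p
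\end{pmatrix}. \tag{4}$$

This is a square system in $z$ of order at most $(n+1)(m+2)$. Let $J_P$ be its Jacobian with respect to $z$. We identify $z$ with $(x;u_0,\dots,u_p;t_1,\dots,t_p)$.

Given $a\in\Omega$ and an integer $q\ge1$, the Newton step at the parameter value $\sigma$ is

$$\mathcal N_\sigma(z)=z-J_P(z,\sigma^qa)^{-1}H_P(z,\sigma^qa).$$

Given an integer $N\ge1$, let $L_1,\dots,L_N$ be the Lagrange basis polynomials for the nodes $1,\dots,N$. Suitable values of $a$, $q$ and $N$ are not known in advance, so the method tries them in stages.

**ALGORITHM 2.2**

*Initial.* Choose an integer $j_0\ge2$, a schedule of triples $(a_j,q_j,N_j)$, $j\ge j_0$, and an infinite set $\mathcal K$ of nonnegative integers. Set $j:=j_0$.

*Step 1.* Set $(a,q,N):=(a_j,q_j,N_j)$ and $s:=2^{-j}$. Run Algorithm 2.1 with $\omega=s^qa$ and $\delta=s^j$.

*Step 2.* Put $\rho=s^N$ and simplify the returned tuple as follows.

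* Delete every $t_i$ with $u_i\le\rho$, together with its weight.
* Go through the remaining indices in order. If one is within $\rho$ of an earlier retained index, delete it and add its weight to that index.
* Replace every coordinate of a retained index that is within $\rho$ of $0$ or $1$ by that value.

Let $P$ list the smallest faces containing the resulting indices, and let $z_1^0$ be the resulting vector.

*Step 3.* Starting from $z_1^0$, apply $\mathcal N_\sigma$ successively for $\sigma=s+s^N,\ s+2s^N,\dots,Ns$. For $i=2,\dots,N$, let $z_i^0$ be the result at $\sigma=is$. Set $s_0:=s$ and $k:=0$.

*Step 4.* Set $s_{k+1}:=s_k^2$. For $i=1,\dots,N$, compute

$$\hat z_i=\sum_{l=1}^NL_l(is_k)\,z_l^k,\qquad z_i^{k+1}=\mathcal N_{is_{k+1}}\big(\mathcal N_{is_{k+1}}(\hat z_i)\big). \tag{5}$$

*Step 5.* Test whether $z_1^{k+1}$ is a tuple and

$$\|z_1^{k+1}-z_1^k\|\le\sqrt{s_k},\qquad R_0(z_1^{k+1})\le s_k, \tag{6}$$

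where the second inequality is tested only if $k\in\mathcal K$. If the test is passed, set $k:=k+1$ and go to Step 4.

*Step 6.* If the test fails, or a singular Jacobian is met in Step 3 or 4, abandon the stage. Set $j:=j+1$ and go to Step 1.

**THEOREM 2.1** *Under Condition A1, exactly one of the following occurs.*

(a) *Every stage is abandoned. Then the tuples produced in Step 1 are bounded, and each of their accumulation points solves (2).*

(b) *Some stage is never abandoned. Then its iterates $z_1^k$ converge to a solution $w^*$ of (2), and*

$$\|z_1^k-w^*\|\le2\sqrt{s_k}\le2^{\,1-2^k},\qquad k\ge0. \tag{7}$$

*Proof* In case (a), $\omega\to0$ and $\delta\to0$, so the claim follows from Lemma 2.1 and the continuity of the residual.

In case (b), $s_k\le\frac14$ gives $\sqrt{s_{k+1}}\le\frac12\sqrt{s_k}$. By the first inequality of (6), the iterates converge and (7) holds. The limit is a tuple. The second inequality of (6) holds infinitely often, so $R_0(w^*)=0$. ■

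It remains to exclude case (a).

## 3. The perturbed problem

Let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence. The Denjoy–Carleman class $C^M$ consists of the smooth functions $h$ such that, on each compact set,

$$|\partial^\alpha h|\le A\,B^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha,$$

with suitable constants $A$ and $B$. The choice $M_l=1$ gives the real analytic functions. The class is *quasianalytic* if its members are determined by their Taylor series at one point. By the Denjoy–Carleman theorem [8, section 1.3], this holds if and only if

$$\sum_{l\ge1}\frac{M_{l-1}}{l\,M_l}=\infty. \tag{8}$$

**CONDITION A2** The functions $f$ and $g$ are real analytic or, more generally, belong to one quasianalytic class $C^M$.

Under Condition A2, the restrictions of $f$ and $g$ to compact boxes are definable in an o-minimal structure on the real field [16, section 5]. See [3] for the analytic case and the general theory. Thus every set described by a first order formula in these restrictions, their derivatives and polynomial inequalities is definable. Since $x$ ranges over the compact set $X$, this covers the sets used below. We need three facts.

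**(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable set of measure zero is nowhere dense.

**(D2)** Let $E\subset\mathbb R\times\mathbb R^l$ be definable. If its fibres over all small $\tau>0$ are discrete, then over some interval $(0,\tau_0)$ it is a finite union of graphs of continuous definable maps. If its fibres over an interval are nonempty, it contains the graph of a $C^1$ map on a subinterval.

**(D3)** Let $\phi:(0,\tau_0)\to\mathbb R$ be bounded and definable. For some integer $q\ge1$, the function $s\mapsto\phi(s^q)$ extends to a $C^\infty$ function on an interval $[0,\bar s]$. If $\phi>0$, then $\phi(\tau)\ge\tau^\kappa$ for some integer $\kappa$ and all small $\tau>0$.

Facts (D1) and (D2) hold in every o-minimal structure on the real field. Fact (D3) follows from curve selection in [16, section 5]. This parametrizes the graph of $\phi$ near its left endpoint by smooth germs $(\gamma_1(r),\gamma_2(r))$, each of which is zero or has a nonzero Taylor series. Write $\gamma_1(r)=r^qe(r)$ with $e(0)>0$, and substitute $s=r\,e(r)^{1/q}$.

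**DEFINITION 3.1** A tuple $z$ is a *proper solution* at $\omega$, with pattern $P$, if

* $H_P(z,\omega)=0$ and $g_\omega(x,t)\le0$ for all $t\in T$;
* $u_1,\dots,u_p>0$;
* the $t_i$ are distinct and lie in the relative interiors of their faces.

Every tuple with $R_\omega(w)=0$ becomes a proper solution when indices of zero weight are deleted and equal indices are merged. Indeed, an index of positive weight maximizes $g_\omega(x,\cdot)$ over $T$, so the gradient along its smallest face vanishes.

**LEMMA 3.1** *For almost every $\omega\in\Omega$, every proper solution at $\omega$ has $u_0>0$ and a nonsingular Jacobian $J_P$.*

*Proof* There are finitely many patterns, so fix one and restrict attention to distinct $t_1,\dots,t_p$. Values and gradients at these points can be prescribed arbitrarily by a polynomial of degree at most $2n+1$. To do so, use the polynomials $\lambda_i(t)\prod_{l\ne i}\|t-t_l\|_2^2$ with $\lambda_i$ affine.

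Let $\Gamma(x,y,\omega)$ consist of the last two blocks of (4). By the interpolation property, its derivative with respect to $c$ is surjective. The parametric form of Sard's theorem shows that, for almost every $\omega$, its derivative with respect to $(x,y)$ is surjective at all its zeros.

Suppose a proper solution at such an $\omega$ has $u_0=0$. Then $(u_1,\dots,u_p)\ne0$, and the first and fourth blocks of (4) give

$$\sum_{i=1}^pu_i\nabla_{(x,y)}\,g_\omega(x,t_i)=0 .$$

This contradicts surjectivity. Hence $u_0>0$.

On the open set where $u_0>0$ and the indices are distinct, the map $(z,\omega)\mapsto H_P(z,\omega)$ is a submersion. Indeed, $b$ changes only the first block, and does so surjectively. Likewise $c$ changes only the last two blocks, surjectively. The second block has derivative $1$ with respect to $u_0$. By Sard's theorem again, $0$ is a regular value of $H_P(\cdot,\omega)$ on this set for almost every $\omega$. Since the system is square, $J_P$ is nonsingular at its zeros. ■

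Let $\mathcal B$ be the set of $\omega\in\Omega$ at which the conclusion of Lemma 3.1 fails. Call $a\in\Omega$ a *regular direction* if $\tau a\notin\mathcal B$ for all small $\tau>0$. The next theorem replaces the reduction assumption.

**THEOREM 3.1** *Suppose that Conditions A1 and A2 hold. The directions that are not regular form a nowhere dense set of measure zero. For each regular direction $a$, there are integers $q,\kappa\ge1$, a number $\bar s\in(0,1)$, and finitely many $C^\infty$ arcs $\zeta$ on $[0,\bar s]$, each with its own pattern $P$, having the following properties.*

(a) *For $0<s\le\bar s$, the proper solutions at $s^qa$ are exactly the points $\zeta(s)$.*

(b) *For $0<s\le\bar s$, we have $\|J_P(\zeta(s),s^qa)^{-1}\|\le s^{-\kappa}$.*

(c) *For $0<s\le\bar s$, the weights of $\zeta(s)$, the distances between its indices, and the distances of their free coordinates from $\{0,1\}$ are all at least $s^\kappa$.*

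(d) *Each endpoint $\zeta(0)$ solves (2).*

*Proof* The set $\mathcal B$ is definable and has measure zero. If $a$ is not regular, (D1) shows that $\tau a\in\mathcal B$ for all small $\tau>0$. Then $a$ belongs to the null set $\bigcup_{l\ge1}l\mathcal B$. The set of such directions is definable, so it is nowhere dense by (D1).

Let $a$ be regular. For small $\tau>0$, the proper solutions at $\tau a$ are isolated, by the inverse function theorem. They are bounded because $x\in X$. By (D2), they form finitely many definable arcs. Apply (D3) to the coordinates of these arcs, and let $q$ be a common multiple of the resulting exponents. This gives smooth arcs satisfying (a).

The reciprocal of the norm in (b) and the quantities in (c) are positive, bounded and definable functions of $s$. The second part of (D3) gives (b) and (c), after decreasing $\bar s$. Letting $s\to0$ in $R_{s^qa}(\zeta(s))=0$ gives (d). ■

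Nothing is asserted about the Jacobian at $s=0$. There, weights may vanish, indices may coalesce, and a continuum of further indices may become active.

## 4. Convergence rate

Assume Conditions A1 and A2. Fix a regular direction $a$, take $q$ and $\kappa$ from Theorem 3.1, and fix an integer

$$N\ge3\kappa+2. \tag{9}$$

The next two lemmas concern stages $j$ that use this triple $(a,q,N)$. We write $s=2^{-j}$, and $C$ denotes constants independent of $j$ and $k$.

**LEMMA 4.1** *If $j$ is large enough, Step 2 produces the pattern of one of the arcs $\zeta$, and $\|z_1^0-\zeta(s)\|\le s^{N-1}$.*

*Proof* Let $W$ be the compact set of tuples with $p=n+1$ and $x\in X$. For $0<r\le\bar s$, let

$$Z(r)=\{w\in W:R_{r^qa}(w)=0\}.$$

This set is nonempty, since the perturbed problem has a minimizer. Define

$$\psi(r)=\min\Big(\{1\}\cup\{R_{r^qa}(w):w\in W,\ \operatorname{dist}(w,Z(r))\ge r^{2N}\}\Big).$$

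The function $\psi$ is definable, and it is positive by compactness. By (D3), $\psi(r)\ge r^K$ for some $K$ and all small $r$. For large $j$, the tuple $w$ returned in Step 1 has residual at most $4s^j<s^K$. It is therefore within $s^{2N}$ of some $\bar w\in Z(s)$.

Delete the indices of zero weight from $\bar w$ and merge equal ones. In any order, the result is a proper solution, so Theorem 3.1(c) applies to it. Call its indices *atoms*. For large $j$,

$$2s^{2N}\le\rho=s^N\qquad\text{and}\qquad 2(n+1)\rho<s^\kappa .$$

An index with $u_i>\rho$ has $\bar u_i>0$, so it lies within $s^{2N}$ of an atom. The indices with $u_i\le\rho$ have total weight at most $2(n+1)\rho$ in $\bar w$. Each atom has weight at least $s^\kappa$, so each is represented by an index with $u_i>\rho$.

Two such indices are within $\rho$ of each other if and only if they represent the same atom. A coordinate is within $\rho$ of $0$ or $1$ if and only if the corresponding coordinate of the atom equals that value. Hence Step 2 finds the pattern of a proper solution $\zeta(s)$. Each component of $z_1^0-\zeta(s)$ is at most $2(n+1)\rho$ in absolute value, which is at most $s^{N-1}$ for large $j$. ■

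**LEMMA 4.2** *If $j$ is large enough, stage $j$ is never abandoned.*

*Proof* Let $\zeta$ be the arc from Lemma 4.1. There are finitely many arcs, so all constants can be chosen independently of it. Let $\Lambda\ge1$ be a Lipschitz constant of $J_P(\cdot,\omega)$ on the unit balls centred on the arcs, valid for all $\omega\in\Omega$.

Suppose $0<\sigma\le\bar s$ and $\|z-\zeta(\sigma)\|\le\sigma^\kappa/(2\Lambda)$. By Theorem 3.1(b) and the Neumann series, $J_P(z,\sigma^qa)$ has an inverse of norm at most $2\sigma^{-\kappa}$. Taylor's formula then gives

$$\|\mathcal N_\sigma(z)-\zeta(\sigma)\|\le\Lambda\sigma^{-\kappa}\|z-\zeta(\sigma)\|^2. \tag{10}$$

Take $j$ so large that $Ns\le\bar s$. We prove by induction that

$$\|z_i^k-\zeta(is_k)\|\le s_k^{N-1},\qquad i=1,\dots,N. \tag{11}$$

In Step 3, suppose the error is at most $s^{N-1}$ at one value of $\sigma$. Before the Newton step at the next value, it is at most $s^{N-1}+Cs^N\le2s^{N-1}$. Since $\sigma\ge s$ and $N-1>\kappa$, estimate (10) applies for large $j$. It reduces the error to at most $Cs^{2N-2-\kappa}\le s^{N-1}$. Together with Lemma 4.1, this proves (11) for $k=0$.

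Assume (11) for some $k$, and put $r=s_k\le s$. The $N$th derivative of $\theta\mapsto\zeta(\theta r)$ is bounded by $Cr^N$ on $[0,N]$. The remainder formula for polynomial interpolation gives

$$\Big\|\zeta(\theta r)-\sum_{l=1}^NL_l(\theta)\,\zeta(lr)\Big\|\le Cr^N,\qquad0\le\theta\le N.$$

The polynomials $L_l$ are bounded on $[0,N]$. Taking $\theta=ir$ and using (11), we obtain

$$\|\hat z_i-\zeta(ir^2)\|\le Cr^{N-1}.$$

Since $ir^2\ge r^2$ and $N-1>2\kappa$, estimate (10) applies to $\hat z_i$. After the first Newton step in (5), the error is at most $Cr^{2N-2-2\kappa}$, so (10) applies again. After the second, the error is at most

$$Cr^{4N-4-6\kappa}\le Cr^{2N}\le r^{2N-2}=s_{k+1}^{N-1},$$

where we used (9). This proves (11) for all $k$, and shows that no singular Jacobian occurs. Every smallness requirement on $r$ follows from the same requirement on $s$.

We now check Step 5. By (11), the smoothness of $\zeta$ and Theorem 3.1(d),

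$$\|z_1^{k+1}-z_1^k\|\le Cr\le\sqrt r,\qquad R_0(z_1^{k+1})\le C\|z_1^{k+1}-\zeta(0)\|\le Cr^2\le r$$

for large $j$. The error $r^{2N-2}$ is smaller than the margin $r^{2\kappa}$ of Theorem 3.1(c). So the weights of $z_1^{k+1}$ are positive and its indices lie in $T$. The weights sum to $1$, because a Newton step solves the linear equation in (4) exactly. Thus every test is passed. ■

Call a schedule *exhaustive* if every triple $(a,q,N)$ with rational $a\in\Omega$ occurs in it infinitely often. Such a schedule can be chosen to depend only on $n$ and $m$.

**THEOREM 4.1** *Suppose that Conditions A1 and A2 hold, and run Algorithm 2.2 with an exhaustive schedule. Whatever choices are made in Algorithm 2.1, there is a final stage. Its iterates satisfy*

$$\|z_1^k-w^*\|\le2^{\,1-2^k},\qquad k\ge0,$$

*where $w^*$ solves (2). In particular, its component $x^*$ is feasible, and $x^*$ is a KKT point if MFCQ holds there.*

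*There are constants $C_0$ and $N$, depending on the problem and the run but not on $\epsilon\in(0,1)$, such that accuracy $\epsilon$ is reached after at most*

$$C_0+2N\big\lceil\log_2\log_2(2/\epsilon)\big\rceil$$

*Newton steps. Each is a linear system of order at most $(n+1)(m+2)$.*

*The same conclusions hold with probability one if a single direction $a$ is drawn uniformly from $\Omega$, and every pair $(q,N)$ occurs with it infinitely often.*

*Proof* By Theorem 3.1, some rational direction is regular, and a random direction is regular with probability one. In either case, a triple covered by Lemma 4.2 occurs at arbitrarily late stages. So case (a) of Theorem 2.1 is impossible. The claims follow from (7), since each pass through Step 4 takes $2N$ Newton steps. ■

In the final stage, a maximization over $T$ is needed only for $k\in\mathcal K$. Since $\mathcal K$ is any infinite set, the number of these maximizations can be made to grow arbitrarily slowly as $\epsilon\to0$.

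If the finite problems are solved globally, the same rate is attained at a global solution.

**THEOREM 4.2** *In addition to the assumptions of Theorem 4.1, suppose that MFCQ holds at every global minimizer of (1). Suppose also that each point chosen in (3) satisfies*

$$f_\omega(x)\le\delta+\min\{f_\omega(x'):g_\omega(x',t)\le0,\ t\in S\}.$$

*There is an integer $\bar j$, depending on the problem, such that $x^*$ is a global minimizer whenever $j_0\ge\bar j$.*

*Proof* Pad all tuples to $p=n+1$. Let $V$ be the set of values $f(x)$ over the solutions of (2) with $u_0>0$. We claim that $V$ is finite.

Otherwise, (D1) and (D2) give a $C^1$ curve $w(v)$ of such solutions with $f(x(v))=v$ on an open interval. If $i\ge1$ and $u_i(v)>0$, the function $v'\mapsto g(x(v'),t_i(v))$ is nonpositive and vanishes at $v$. Hence $\nabla_xg(x(v),t_i(v))^T\dot x(v)=0$. Multiplying the first equation of (2) by $\dot x(v)$ now gives $u_0(v)=0$, a contradiction.

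Suppose the theorem fails. Then there are runs whose final stage numbers tend to infinity and whose limits $x^*$ are not optimal. Along these runs, the constraint violation of the point $x$ returned in Step 1 tends to zero, and $\limsup f(x)$ is at most the optimal value $f^*$ of (1). By (7) with $k=0$, we also have $\|x^*-x\|\to0$.

A subsequence of the tuples $w^*$ therefore converges to a solution of (2) at a global minimizer. That solution has $u_0>0$ by MFCQ. So eventually $f(x^*)\in V$ along the subsequence, while $f(x^*)\to f^*$. Since $V$ is finite, eventually $f(x^*)=f^*$. This contradicts the choice of the runs. ■

The cube is a mild restriction, because Conditions A1 and A2 ask for no nondegeneracy in $t$. If an index set is the image of a cube under an analytic map $\gamma$, use $g(x,\gamma(t))$. This covers spheres, balls and simplices. Several constraints $g_i$ can be combined into $\sum_i\lambda_i(t')g_i(x,t)$, where $\lambda$ is a polynomial map from a cube onto the standard simplex. Fritz John points are unchanged by either substitution.

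By uniformization [1], every compact subanalytic index set can be treated in this way once a parametrization is supplied. Nonlinear programs are also included. So are nonlinear semidefinite programs, by taking $g(x,t)=\gamma(t)^TA(x)\gamma(t)$ with $\gamma$ parametrizing the unit sphere.

## 5. Necessity of quasianalyticity

We now show that Condition A2 cannot be replaced by membership in any other Denjoy–Carleman class. The argument adapts the classical lower bounds for finding zeros of smooth functions [18]. Take $n=m=1$ and

$$g(x,t)=(2t-1)x-1, \tag{12}$$

so that $\mathcal F=[-1,1]$. Condition A1 holds with $T_0=\{0,1\}$, and MFCQ holds on $\mathcal F$.

A *deterministic method* knows $g$ completely. It evaluates $f$ and all its derivatives at points $\xi_1,\xi_2,\dots$. Its estimate $x^k$ and its next point $\xi_{k+1}$ are arbitrary functions of the first $k$ answers.

**THEOREM 5.1** *Suppose that $C^M$ is not quasianalytic. For every deterministic method, there is a strictly convex $f\in C^M$ such that problem (1) with constraint (12) has a unique Fritz John point $x^*$, and*

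$$|x^k-x^*|\ge7^{-k-1},\qquad k\ge0 .$$

*Proof* For a function $h$ on $\mathbb R$, put

$$|h|_B=\sup_{l\ge0,\ x\in\mathbb R}\frac{|h^{(l)}(x)|}{B^l\,l!\,M_l}.$$

We use [8, Theorem 1.3.5]. For positive numbers $d_0\ge d_1\ge\cdots$ with finite sum $d$, it gives a smooth $\beta\ge0$ with integral $1$, support in $[0,d]$, and $|\beta^{(l)}|\le2^l/(d_0\cdots d_l)$.

Take $d_0=\gamma$ and $d_l=\min\{\gamma,M_{l-1}/(lM_l)\}$. The series in (8) converges, so only finitely many of its terms are altered, and $d\to0$ as $\gamma\to0$. Thus there are such bumps with arbitrarily small support and $|\beta|_2<\infty$.

Let $I$ be a compact interval. Cover $\mathbb R\setminus I$ by the positivity sets of countably many translated bumps that vanish on $I$. Add these bumps with sufficiently small positive coefficients and integrate twice. This gives $\phi_I\in C^M$ with

$$\phi_I=0\ \text{ on }I,\qquad\phi_I''>0\ \text{ off }I,\qquad|\phi_I''|_2<\infty .$$

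Convolving a bump with the indicator of an interval gives a cutoff $\chi$ with $|\chi|_2<\infty$. We can make it equal to $1$ near $I$, with compact support in any prescribed neighbourhood of $I$. Leibniz's rule and $M_iM_{l-i}\le M_l$ give $|\chi\phi_I|_4<\infty$.

We construct functions $f_k\in C^M$ and nested compact intervals $I_k$ of length $7^{-k}$ such that:

* $f_k'=0$ on $I_k$ and $f_k''>0$ off $I_k$;
* the first $k$ evaluation points of the method on $f_k$ lie outside $I_k$.

Start with $I_0=[-\frac12,\frac12]$ and $f_0=\phi_{I_0}$. Given $f_k$, run the method to obtain $x^k$ and $\xi_{k+1}$. Divide $I_k$ into seven equal closed intervals. One of the first, fourth and seventh is at distance at least $7^{-k-1}$ from both points. Call it $I_{k+1}$.

Choose a cutoff $\chi_k$ that equals $1$ near $I_k$ and vanishes near $\xi_1,\dots,\xi_k$. Put

$$f_{k+1}=f_k+\eta_k\,\chi_k\,\phi_{I_{k+1}} .$$

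The second derivative of $\chi_k\phi_{I_{k+1}}$ can be negative only on a compact set disjoint from $I_k$. On that set, $f_k''$ has a positive lower bound. We may therefore choose $\eta_k>0$ so small that

$$|f_{k+1}-f_k|_4\le2^{-k},\qquad f_{k+1}''\ge(1-2^{-k-1})f_k''\quad\text{on }\mathbb R. \tag{13}$$

The first $k$ answers are unchanged, and both required properties hold for $k+1$.

By (13), the $f_k$ converge with all derivatives to some $f\in C^M$. Let $x^*$ be the common point of the $I_k$. Then $f'(x^*)=0$. Since $\prod_{k\ge0}(1-2^{-k-1})>0$, we also have $f''>0$ off $x^*$. So $f$ is strictly convex, and by MFCQ its minimizer $x^*$ is the only Fritz John point.

The Taylor series of $f$ at $\xi_i$ equals that of $f_k$ for every $k\ge i$. Hence the run on $f$ is the one constructed above. Finally, $x^*\in I_{k+1}$ gives the stated bound. ■

In the next statement, an evaluation is either a computation of derivatives at one point or a maximization of $g_\omega(x,\cdot)$ over $T$. The estimate after $k$ evaluations is denoted by $x^k$.

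**COROLLARY 5.1** *For a Denjoy–Carleman class $C^M$, the following are equivalent.*

(a) *The class is quasianalytic.*

(b) *There is a deterministic method which, on every problem (1) with data in $C^M$ satisfying Condition A1, has $\|x^k-x^*\|\le2^{-\theta^k}$ for all large $k$. Here $x^*$ is a Fritz John point, and $\theta>1$ depends on the problem.*

(c) *There is a deterministic method which, on every such problem, has $\|x^k-x^*\|^{1/k}\to0$ for a Fritz John point $x^*$.*

*Proof* Theorem 4.1 shows that (a) implies (b). Indeed, the initial phase can be carried out with finitely many evaluations, and each later iteration uses a bounded number. Clearly (b) implies (c). Theorem 5.1 shows that (c) implies (a). ■

## 6. Conclusions

For feasible, suitably bounded SIP problems with analytic data, a Newton method can attain both a feasible limit and an R-quadratic rate without any nondegeneracy assumption. A constraint qualification is needed only to make the limiting Fritz John point a KKT point. Among Denjoy–Carleman classes, such a guarantee is possible exactly for the quasianalytic ones.

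The result is asymptotic. We give no bound on the initial phase or on the extrapolation order $N$, and the guaranteed order per linear system is $2^{1/(2N)}$. The tolerances and the schedule were chosen to keep the proof short, and the method has not been tested numerically. A practical version would need extended precision and estimates of $q$ and $N$ from the computed path.
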